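# A Characterization of the Languages Compatible with Semantic Types in Lambek Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly what semantic types leave to be learned about the language of a Lambek grammar. Fix the types of the words and of the goal, and let the categories vary. The families of languages obtained in this way are precisely the finite families of context-free languages closed under mirror image. Montague's two basic types suffice. Thus types can force a language up to its mirror image, and they can also reveal nothing but a size bound. We derive hardness and undecidability results for learning from Typed Examples.

*Key words:* Lambek Grammars, Typed Examples, word order, grammatical inference

## 1 Introduction

Kanazawa (12) showed that classical categorial grammars with a bounded number of categories per word are identifiable in the limit (10) from strings. Lambek Grammars (LGs) behave differently: rigid ones can be learned from suitable proof structures (3), but not from strings (8). Typed Examples, in which each word carries its semantic type, were proposed as a middle way (7). Dudau-Sofronie and Tellier (6) proved that they suffice for LGs in which a word has at most one category of each type. They also gave an exponential algorithm listing the compatible grammars.

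The idea behind this approach is that a type is a category whose slashes have lost their direction. A learner who knows the types should then have little more than word order to find. We ask how much this is. Fix the types, let the categories vary in every possible way, and collect the languages generated. The resulting family is finite, consists of context-free languages, and is closed under mirror image. We prove that *there is no other restriction*. Every such family is obtained exactly, with no extra member, from types over Montague's $e$ and $t$.

The closest earlier result is the theorem of Safiullin (18) that every context-free language without the empty string has a rigid LG with a compound goal. We use Kuznetsov's version of it (15). Vishnikin and Okhotin (21) obtained an analogue for classical grammars, up to a homomorphic encoding. These constructions give one grammar for one language, with all directions prescribed. Our task is to control all the grammars with given types, of which there are exponentially many. On the algorithmic side, Delpeuch (5) proved that induction from semantic types is NP-complete for several group-like type systems, and left the Lambek case open. We settle that case as it is formulated in (6), and also the question of (6) about inclusion of Typed Languages.

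Section 2 gives the definitions. Section 3 states the characterization, proves it by a construction in three steps, and draws the consequences for learning.

## 2 Preliminaries

### 2.1 Lambek Grammars

**Definition 1 (Categories)** Categories are built from *atoms* (basic categories) by the operations $B/A$ and $A\backslash B$, written $/(A,B)$ and $\backslash(A,B)$ in (6). The *shape* of a category is obtained by replacing both operations with $A\to B$. Categories with the same shape are *variants* of each other. Variants of sequences are taken member by member.

Every shape has the form $A_1\to\cdots\to A_k\to p$, with $p$ an atom and arrows associated to the right. We call $p$ the *head*. The corresponding subcategories are the first, ..., last *arguments*. Each is a left or a right argument according to its slash. For $D=D_1\dots D_k$ we put
$$B/[D]=(\cdots(B/D_k)\cdots)/D_1,\qquad [D]\backslash B=D_k\backslash(\cdots(D_1\backslash B)\cdots).$$

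We write $\vdash$ for derivability in the associative, product-free Lambek calculus with non-empty antecedents (16), which is the calculus of (6). We write $\vdash^*$ when empty antecedents are allowed. The second calculus is only a tool. The following lemma is standard; see (15, §5).

**Lemma 1** *The following hold in both calculi, all antecedents and segments being non-empty in the case of $\vdash$.*

*(i) $\Gamma$ derives $B/A$ iff $\Gamma A$ derives $B$, and $\Gamma$ derives $A\backslash B$ iff $A\Gamma$ derives $B$.*

*(ii) $\Gamma$ derives an atom $p$ iff $\Gamma=\Phi\,C\,\Psi$, where $C$ has head $p$, and $\Phi$ and $\Psi$ can be cut into segments deriving the left and the right arguments of $C$, one segment per argument. On each side, earlier arguments take the segments nearer to $C$.*

**Proof 1** Item (i) follows from the right rules and Cut. In (ii), the condition is sufficient by the left rules. For necessity, use induction on a cut-free proof with atomic axioms. If it is not an axiom, it ends with a left rule, in whose premises some $\Pi$ derives $A$ and some $\Delta B\Delta'$ derives $p$. If $B$ plays the role of $C$ in the second premise, the new category does so in the conclusion, with $\Pi$ as its first segment. Otherwise $B$ lies in a segment, and we apply the rule inside that segment. ∎

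Applying (i) is called *pushing* an argument of the goal. The category $C$ in (ii) is called *principal*. For $\vdash$, we shall constantly use three consequences of (ii):

- an atom is principal only if it is the whole antecedent;
- a category with one argument is principal only at an end of the antecedent, and this position determines its slash;
- a principal category standing at an end has all its arguments on the same side, and its last argument takes the opposite end.

The *mirror image* $A^R$ is obtained by reversing every slash of $A$. For sequences and strings we also reverse the order. Then $\Gamma\vdash A$ iff $\Gamma^R\vdash A^R$.

The *count* takes its values in the free abelian group on the atoms. It is given by $\mathrm{cnt}(p)=p$ and $\mathrm{cnt}(A\to B)=\mathrm{cnt}(B)-\mathrm{cnt}(A)$, and is additive on sequences. The two sides of a derivable sequent have the same count (20).

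For a finite non-empty vocabulary $\Sigma$, a map $G$ from $\Sigma$ to categories, and a goal category $H$, put
$$L(G,H)=\{w_1\dots w_n\in\Sigma^+ \mid G(w_1)\dots G(w_n)\vdash H\}.$$
A *rigid LG* is such a map with the distinguished atom $S$ as its goal. We rely on two published results.

- **Pentus (17).** The language of an LG, with any goal category, is context-free.
- **Safiullin–Kuznetsov (15, Theorem 5.14 of the arXiv version).** From a context-free grammar for $K\subseteq\{0,1\}^+$ one can compute product-free categories $C_0,C_1,C$ such that, for $n\ge1$, $C_{z_1}\dots C_{z_n}\vdash^* C$ iff $z_1\dots z_n\in K$.

### 2.2 Semantic Types

**Definition 2 (Typing Function)** Types are built with $\to$ from a finite set of basic types containing $t$. As in (6), a *typing function* is a map $h$ from categories to types such that $h(S)=t$, no two atoms have the same basic type, and $h(B/A)=h(A\backslash B)=h(A)\to h(B)$.

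An atom may have a compound type, as the category of common nouns usually does. An atom of basic type will be identified with that type, so that $S=t$.

A Typed Example of a grammar is a sentence in which each word is paired with the type of the category used for it. In the grammars of (6), such a pair determines the category. We may regard the pairs as the words, so it is enough to consider one type per word.

**Definition 3 (Spectrum)** A *typed lexicon* $(\tau,\eta)$ gives a type $\tau(w)$ to each $w\in\Sigma$ and specifies a goal type $\eta$. A *realization* is a pair $(G,H)$, over any set of atoms, such that $h\circ G=\tau$ and $h(H)=\eta$ for some typing function $h$. It is *reduced* if every word occurs in some sentence of $L(G,H)$. The *spectrum* of $(\tau,\eta)$ is the set of languages of its reduced realizations.

**Example 1** Let $\tau(\textit{John})=e$, $\tau(\textit{sings})=e\to t$ and $\eta=t$. The spectrum has two members, $\{\textit{John sings}\}$ and $\{\textit{sings John}\}$.

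With the goal $S$, the count prevents a rigid grammar from generating both $v$ and $vv$. To return to the goal $S$ without this restriction, we add a full stop.

**Definition 4 (Solutions)** Let $\#\notin\Sigma$. A *solution* of $(\tau,\eta)$ is a rigid LG over $\Sigma\cup\{\#\}$ in which, for some typing function, each $w\in\Sigma$ has type $\tau(w)$ and $\#$ has type $\eta\to t$. It is *reduced* if every word occurs in a sentence.

The Typed Language of a solution is a letter-for-letter copy of its language. Given a sample in which all these typed words occur, the grammars sought by the algorithm of (6) are the reduced solutions generating the sample.

## 3 The Languages Compatible with a Typed Lexicon

We first state the characterization and reduce it to a coding theorem. We then prove the coding theorem and apply it to learning.

### 3.1 Characterization Theorem

**Theorem 1** *Let $\mathcal F$ be a set of subsets of $\Sigma^+$, each of which uses every word of $\Sigma$. The following are equivalent:*

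*(i) $\mathcal F$ is the spectrum of a typed lexicon;*

*(ii) $\mathcal F$ is the spectrum of a typed lexicon over $\{e,t\}$;*

*(iii) $\mathcal F$ is finite, its members are context-free, and $L\in\mathcal F$ implies $L^R\in\mathcal F$.*

*The lexicon in (ii) can be computed from context-free grammars for the members of $\mathcal F$. It can be chosen so that the languages of its reduced solutions are exactly the $L\#$ and $\#L$ with $L\in\mathcal F$.*

The proof makes each word stand for a string of bits, some fixed by its type and the others chosen by its slashes. A *pattern* is a string $\pi$ over $\{0,1,?\}$. An *instance* of $\pi$ is obtained by replacing each $?$ with a bit.

**Theorem 2 (Coding)** *Let $K\subseteq\{0,1\}^+$ be context-free. For each pattern $\pi$ one can compute types $\omega_\pi$ and $\eta_\pi$ over $\{e,t\}$, of length $O_K(|\pi|+1)$. For each instance $x$ of $\pi$ one can compute non-empty finite sets $\mathcal W_\pi(x)$ and $\mathcal H_\pi(x)$ of categories with shapes $\omega_\pi$ and $\eta_\pi$ respectively. They have the following properties.*

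*(i) For fixed $\pi$, the sets $\mathcal W_\pi(x)$ are pairwise disjoint. So are all the sets $\mathcal H_\pi(x)$ and $\mathcal H_\pi(x)^R$.*

*(ii) Let $\pi_1,\dots,\pi_n$ be non-empty patterns, $n\geq1$. Suppose that $h(X_i)=\omega_{\pi_i}$ and $h(Y)=\eta_\pi$ for some typing function $h$. Call the sequent with antecedent $X_1\dots X_n$ and goal $Y$ **correct** if there are instances $x_1,\dots,x_n,y$ such that*
$$X_i\in\mathcal W_{\pi_i}(x_i),\qquad Y\in\mathcal H_\pi(y),\qquad x_1\dots x_ny\in K.$$
*The sequent is derivable iff it is correct or its mirror image, with patterns $\pi_n,\dots,\pi_1$, is correct.*

*(iii) A sequence of categories, each having a type $\omega_{\pi'}$ or the type $\eta_\pi\to t$, derives $S$ iff it has the form $\Gamma\,(Y\backslash S)$ or $(S/Y)\,\Gamma$, where $Y$ has type $\eta_\pi$, all members of $\Gamma$ have types $\omega_{\pi'}$, and $\Gamma\vdash Y$.*

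**Proof 2 (proof of Theorem 1 from Theorem 2)** Clearly (ii) implies (i). Assume (i). A category is no longer than its type, so there are finitely many realizations up to renaming of atoms. Their languages are context-free by Pentus's theorem. The mirror image of a reduced realization is a reduced realization. This gives (iii).

Assume (iii), with $\mathcal F=\{L_1,\dots,L_m\}$. Choose an injection $\kappa:\Sigma\to\{0,1\}^j$ with $j\geq 1$, extended to strings, and distinct $y_1,\dots,y_m\in\{0,1\}^k$. Apply Theorem 2 to
$$K=\kappa(L_1)\,y_1\cup\dots\cup\kappa(L_m)\,y_m .$$
Put $\tau(w)=\omega_{\kappa(w)}$ and $\eta=\eta_\pi$, where $\pi={?}^k$.

Let $(G,H)$ be a reduced realization. It generates a sentence. After replacing it with its mirror image if necessary, we therefore have $H\in\mathcal H_\pi(y)$ for some $y$. By Theorem 2(i) and (ii), the sequent of each of its sentences is correct, with this same $y$. Every word occurs in such a sequent, so $G(w)\in\mathcal W_{\kappa(w)}(\kappa(w))$ for all $w$. Hence
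$$L(G,H)=\{v\in\Sigma^+\mid \kappa(v)y\in K\}.$$
This set is non-empty, so it is some $L_i$. The original realization generates $L_i$ or $L_i^R$, and both belong to $\mathcal F$. Conversely, choosing $G(w)\in\mathcal W_{\kappa(w)}(\kappa(w))$ and $H\in\mathcal H_\pi(y_i)$ gives $L_i$.

By Theorem 2(iii), a reduced solution assigns $H\backslash S$ or $S/H$ to $\#$, and generates $L(G,H)\#$ or $\#L(G,H)$ accordingly. Both choices are available for every reduced realization $(G,H)$. ∎

### 3.2 Construction

There are three steps. We first simulate $\vdash^*$ by categories in which no slash can be changed. We then add a switch with exactly two usable variants. Finally we reduce the atoms to $e$ and $t$.

In the proofs, we analyse a derivable sequent by Lemma 1. Each analysis, read backwards, is a derivation, which gives the converse implication. A prime denotes a variant, and $\varepsilon$ is the empty sequence.

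#### 3.2.1 Forcing the Directions

The categories to be simulated are called *source categories*. Let $a,b,c,d,u,q,s,r$ be atoms that do not occur in them. A category is *plain* if its head is none of $a,b,c,d,u$. A sequence is *clean* if each member is plain or is one of the atoms $a,b,c,d$.

We mark the left end of an antecedent by $\lambda=ab$ and the right end by $\rho=cd$. Auxiliary delimiters also appear in (15; 18). Here each marker has two atoms, so that it differs from its mirror image. Define
$$\mathrm{Rt}(D;P)=u/\big[D,\ [a,b,P]\backslash u\big],\qquad \mathrm{Lt}(D;P)=\big[u/[P,c,d],\ D\big]\backslash u .$$
As a goal, the first removes $\lambda$, adds $D$ on the right, and continues with $P$. The second removes $\rho$ and adds $D$ on the left.

**Lemma 2** *Let $\Pi$ and $D$ be non-empty clean sequences.*

*(i) Let $X$ be a variant of $\mathrm{Rt}(D;P)$, where neither $a$ nor $b$ is a member of $D$. If $\Pi\vdash X$, then $\Pi$ begins with $ab$ or ends with $ba$. If $\Pi=\lambda\Delta$ does not end with $ba$, then $\Pi\vdash X$ iff $X=\mathrm{Rt}(D';P')$ with $\Delta D'\vdash P'$.*

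*(ii) Let $X$ be a variant of $\mathrm{Lt}(D;P)$, where neither $c$ nor $d$ is a member of $D$. If $\Pi\vdash X$, then $\Pi$ ends with $cd$ or begins with $dc$. If $\Pi=\Delta\rho$ does not begin with $dc$, then $\Pi\vdash X$ iff $X=\mathrm{Lt}(D';P')$ with $D'\Delta\vdash P'$.*

**Proof 3** By symmetry we treat (i). Push all the arguments of $X$. The last one is a variant $J$ of $[a,b,P]\backslash u$. It stands at an end and is the only member with head $u$, so it is principal. Its last argument $a$ takes the segment at the opposite end, and $b$ takes the next segment.

A clean sequence deriving $a$ is the atom $a$ itself, and likewise for $b$. No pushed category is $a$ or $b$. Hence nothing was pushed at the end opposite to $J$, and these two atoms belong to $\Pi$. If $J$ is on the left, $\Pi$ ends with $ba$. If $J$ is on the right, then $\Pi=ab\Delta$, all pushes went to the right, and all arguments of $J$ are left arguments. Thus $X=\mathrm{Rt}(D';P')$, and the remaining segment gives $\Delta D'\vdash P'$. ∎

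Performing both operations restores the right marker. Put
$$T(D,E;P)=\mathrm{Lt}\big(\lambda D;\ \mathrm{Rt}(E\rho;P)\big).$$

**Lemma 3** *Let $\Delta$ and $E$ be possibly empty sequences of plain categories. Let $D$ be such a sequence or $\lambda$, and let $X$ be a variant of $T(D,E;P)$. Then*
$$\Delta\rho\vdash X\quad\text{iff}\quad X=T(D',E';P')\ \text{ with }\ D'\Delta E'\rho\vdash P'.$$
*Moreover, any clean sequence deriving $X$ ends with $cd$ or begins with $dc$.*

**Proof 4** Apply Lemma 2(ii). It gives the last claim, and turns the antecedent $\Delta\rho$ into $\lambda D'\Delta$. This sequence does not end with $ba$, so Lemma 2(i) applies to it. ∎

**Definition 5 (Translation)** For a source category $A$ we define a goal $A^+$ and a hypothesis $A^-$. For a sequence $\Lambda$ of source categories we define a goal $\langle\Lambda\rangle$.
$$p^+=T(\lambda,\varepsilon;p),\qquad (B/A)^+=T(\varepsilon,A^-;B^+),\qquad (A\backslash B)^+=T(A^-,\varepsilon;B^+),$$
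$$\langle\varepsilon\rangle=(u/[c,d])\backslash u,\qquad \langle A\Lambda\rangle=T\Big(\lambda,\varepsilon;\ \big(u/[\mathrm{Rt}(\rho;A^+),\langle\Lambda\rangle]\big)\backslash u\Big),$$
$$A^-=\mathrm{Rt}(\rho;\langle\Lambda_1\rangle)\,\backslash\,\big(p/\langle\Lambda_2\rangle\big).$$
In the last line, $p$ is the head of $A$. The sequences $\Lambda_1$ and $\Lambda_2$ list its left and right arguments, in the left-to-right order of their segments in Lemma 1(ii).

The translation has linear size, and each $A^-$ is plain.

**Lemma 4** *Let $\Gamma$ be a possibly empty sequence of source categories, and let $\Delta$ be a variant of $\Gamma^-$.*

*(i) For a variant $Y$ of $B^+$, we have $\Delta\rho\vdash Y$ iff $\Delta=\Gamma^-$, $Y=B^+$ and $\Gamma\vdash^*B$.*

*(ii) For a variant $Y$ of $\langle B_1\dots B_k\rangle$, we have $\Delta\rho\vdash Y$ iff $\Delta=\Gamma^-$, $Y=\langle B_1\dots B_k\rangle$, and $\Gamma=\Gamma_1\dots\Gamma_k$ with $\Gamma_i\vdash^*B_i$. For $k=0$, the last condition means that $\Gamma$ is empty.*

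**Proof 5** First consider a clean sequence deriving a variant of $\langle\varepsilon\rangle$. The pushed category is principal, and its arguments take the atoms $c$ and $d$, with $c$ nearer. So either the sequence is $cd$ and the variant is $\langle\varepsilon\rangle$, or both are mirrored. This proves (ii) for $k=0$. Together with Lemma 3, it also shows that a clean sequence deriving a variant of any $\langle\Lambda\rangle$ contains $c$ and $d$.

For the other cases we use simultaneous induction on the total length of $\Delta$ and $Y$.

*Case (i), $B$ compound.* Let $B=B_1/A$. Lemma 3 gives $Y=T(\varepsilon,X;Y_1)$ and $\Delta X\rho\vdash Y_1$, where $X$ and $Y_1$ are variants of $A^-$ and $B_1^+$. Apply the induction hypothesis and Lemma 1(i). The case $B=A\backslash B_1$ is the same, with $X$ on the left.

*Case (i), $B=p$.* Lemma 3 gives $Y=p^+$ and $\lambda\Delta\rho\vdash p$. The principal category lies in $\Delta$, say $\Delta=\Delta_1X\Delta_2$, and is a variant of some $A^-$ with head $p$. It has two arguments and does not stand at an end, so it has one argument on each side. By Lemma 2, the segment for the variant of $\mathrm{Rt}(\rho;\langle\Lambda_1\rangle)$ contains $a$. It is therefore the left segment $\lambda\Delta_1$, and the two outer slashes of $X$ are those of $A^-$.

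Lemma 2 now fixes the slashes of $\mathrm{Rt}$. It remains that $\Delta_1\rho$ derives a variant of $\langle\Lambda_1\rangle$, and $\Delta_2\rho$ derives a variant of $\langle\Lambda_2\rangle$. The induction hypothesis fixes all remaining slashes. It also gives exactly the segments that Lemma 1(ii) requires for $\Gamma\vdash^*p$ with $A$ principal.

*Case (ii), $k\geq1$.* After Lemma 3, a variant $J$ of $u/[\mathrm{Rt}(\rho;B_1^+),\langle B_2\dots B_k\rangle]$ is pushed onto $\lambda\Delta\rho$. It is principal and cuts this sequence in two. The nearer segment contains $a$ and $b$ by Lemma 2. The farther one contains $c$ and $d$ by the first paragraph. So $J$ was pushed on the left, both its arguments are right arguments, and the segments are $\lambda\Delta_1$ and $\Delta_2\rho$ with $\Delta=\Delta_1\Delta_2$. Apply Lemma 2 to the first, and then the induction hypothesis to both. ∎

#### 3.2.2 Releasing One Bit

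Let $\delta(0)=01$ and $\delta(1)=10$, extended to strings. Apply the Safiullin–Kuznetsov theorem to
$$K'=\delta(K)\cup\{0,1,00\}.$$
This gives source categories $C_0,C_1,C$. Put $N_i=C_i^-$. For a non-empty bit string $x$, we have $\delta(x)\in K'$ iff $x\in K$. The three extra strings will only serve to compute counts.

We need a shape whose usable variants append either $N_0N_1$ or $N_1N_0$. Let $V_i=T(\varepsilon,N_i;s)$ and
$$\mathrm{Sw}_0(P)=(s/P)\,\backslash\,\Big(\big((q/V_1)\backslash((s/q)\backslash q)\big)\,/\,(V_0\backslash q)\Big),$$
$$\mathrm{Sw}_1(P)=(s/P)\,\backslash\,\Big((q/V_0)\,\backslash\,\big(((s/q)\backslash q)/(V_1\backslash q)\big)\Big).$$
These categories differ in four slashes. Their common shape is
$$(P\to s)\to(V_0\to q)\to(V_1\to q)\to(q\to s)\to q .$$

**Lemma 5** *Let $\Delta$ be a sequence of plain categories whose heads are neither $q$ nor $s$. Let $X$ be a variant of $\mathrm{Sw}_0(P)$. Then $\Delta\rho\vdash X$ iff, for some $i\in\{0,1\}$, $X$ is $\mathrm{Sw}_i(P')$ with $N_0,N_1$ replaced by variants $N_0',N_1'$, and*
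$$\Delta\,N_i'\,N_{1-i}'\,\rho\vdash P'.$$

**Proof 6** Push the four arguments of $X$, and call them $J,M_0,M_1,I$ in this order. Each has one argument. The goal is now $q$, so some $M_i$ is principal and stands at an end. The rest of the antecedent is clean and derives a variant of $V_i$. It cannot begin with $dc$, so by Lemma 3 it ends with $cd$. Hence $J$, $M_{1-i}$ and $I$ were all pushed on the left. Since $I$ was pushed last, $M_i$ stands at the right end. The analysis then runs as follows:
$$\begin{aligned}
I\,M_{1-i}\,J\,\Delta\,\rho\,M_i&\vdash q,\\
I\,M_{1-i}\,J\,\Delta\,N_i'\,\rho&\vdash s,\\
M_{1-i}\,J\,\Delta\,N_i'\,\rho&\vdash q,\\
J\,\Delta\,N_i'\,N_{1-i}'\,\rho&\vdash s,\\
\Delta\,N_i'\,N_{1-i}'\,\rho&\vdash P'.
\end{aligned}$$
Lemma 3 gives the second and fourth lines. In lines two to four, every category with the required head has one argument, and the right end is $d$. So the leftmost category is principal. These steps fix every slash outside $N_0',N_1',P'$ to be that of $\mathrm{Sw}_i$. ∎

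For a pattern $\pi$ with instance $x$, define $Q_\pi^x(P)$ by
$$Q_\varepsilon^\varepsilon(P)=P,\qquad Q_{i\pi}^{ix}(P)=T\big(\varepsilon,N_iN_{1-i};Q_\pi^x(P)\big),\qquad Q_{?\pi}^{ix}(P)=\mathrm{Sw}_i\big(Q_\pi^x(P)\big),$$
where $i\in\{0,1\}$. The categories for words and goals are
$$W_\pi^x=r/Q_\pi^x(r),\qquad H_\pi^x=T\big(\varepsilon,\ r/Q_\pi^x(C^+);\ r\big)/[c,d].$$
Their shapes do not depend on $x$, and their lengths are $O_K(|\pi|+1)$.

**Lemma 6** *(i) Consider a sequent whose antecedent consists of $n\ge1$ variants of word categories with non-empty patterns, and whose goal is a variant of a goal category. It is derivable iff, after passing to its mirror image if necessary, it has the form*
$$W_{\pi_1}^{x_1}\dots W_{\pi_n}^{x_n}\vdash H_\pi^y\qquad\text{with }x_1\dots x_ny\in K,$$
*where $\pi_1,\dots,\pi_n,\pi$ are the patterns of the respective members.*

*(ii) All the categories $W_\pi^x$ and $H_\pi^x$ have count $0$.*

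**Proof 7** (i) Push the first two arguments $c,d$ of the goal. By Lemma 3 the result ends with $cd$ or begins with $dc$. In the second case, pass to the mirror image of the sequent. Lemma 3 now gives $X_1\dots X_n\,Z\,\rho\vdash r$, where the $X_j$ form the antecedent and $Z$ is a variant of $r/Q_\pi^y(C^+)$.

More generally, consider
$$X_j\dots X_n\,Z\,\Omega\,\rho\vdash r,$$
where $\Omega$ consists of variants of $N_0$ and $N_1$. The categories with head $r$ have one argument, so the leftmost one is principal. Apply Lemmas 3 and 5 to its argument, once for each symbol of $\pi_j$. They give an instance $x_j$ such that $X_j$ agrees with $W_{\pi_j}^{x_j}$ outside its copies of $N_0$ and $N_1$. These copies are appended to $\Omega$ in the order $\delta(x_j)$, and the goal is again $r$.

After $X_n$, the same argument applies to $Z$ and gives an instance $y$. We are left with $\Omega\rho\vdash Y$. Here $Y$ is a variant of $C^+$, and $\Omega$ is a variant of $N_{z_1}\dots N_{z_l}$, with $z_1\dots z_l=\delta(x_1\dots x_ny)$. Every slash not yet fixed lies in $\Omega$ or $Y$. By Lemma 4, this last sequent is derivable iff all these slashes are the original ones and $C_{z_1}\dots C_{z_l}\vdash^*C$. The latter condition says that $x_1\dots x_ny\in K$.

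(ii) Since $0,1,00\in K'$, Lemma 4 shows that $N_0\rho$, $N_1\rho$ and $N_0N_0\rho$ all derive $C^+$. Hence $\mathrm{cnt}(N_0)=\mathrm{cnt}(N_1)=0$ and $\mathrm{cnt}(C^+)=c+d$. The definitions give $\mathrm{cnt}(T(\varepsilon,E;P))=\mathrm{cnt}(P)-\mathrm{cnt}(E)$, so $\mathrm{cnt}(V_i)=s$ and
$$\mathrm{cnt}(\mathrm{Sw}_i(P))=q-(s-\mathrm{cnt}(P))-2(q-s)-(s-q)=\mathrm{cnt}(P).$$
Thus $Q_\pi^x(P)$ has the count of $P$. Therefore $\mathrm{cnt}(W_\pi^x)=r-r=0$ and $\mathrm{cnt}(H_\pi^x)=r-(r-c-d)-c-d=0$. ∎

#### 3.2.3 Reduction to the Types $e$ and $t$

Atoms can be encoded by compound categories when directions are prescribed; see (14). Here the directions inside the codes are also unknown, and they must not create new languages. We therefore use codes whose usable variants are symmetric and interchangeable.

Members of an antecedent are *negative*, and the goal is *positive*. The result of a compound category keeps its polarity, and the argument takes the opposite one. The same convention applies to types.

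**Definition 6 (Codes)** Let $p_1,\dots,p_m$ be the atoms in use. Put
$$k_j=m+j,\qquad l_j=m+1-j,\qquad F_j=e^{k_j}t^{l_j},\qquad U_j=(e/[F_j])\backslash e .$$

- The *negative codes* of $p_j$ are $(U_j^R\backslash t)/U_j$ and $U_j^R\backslash(t/U_j)$.
- A *positive code* of $p_j$ has head $t$, and has $2k_j$ arguments $e$ followed by $2l_j$ arguments $t$. Exactly $k_j$ of the former and $l_j$ of the latter lie on each side.

A code of a positive or negative category, or of a sequent, replaces each atom occurrence by a code of the same polarity.

All codes of all variants of a polarized category have the same shape. It is a type over $\{e,t\}$, called the *encoded type*. Distinct variants have disjoint sets of codes. The mirror images of the codes of $A$ are the codes of $A^R$.

**Example 2** For $m=1$ we have $F_1=eet$. Pushing the arguments of any positive code of $p_1$ turns $\Delta$ into $tee\,\Delta\,eet$. Either negative code consumes exactly this frame.

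**Lemma 7** *(i) Take a sequent over $p_1,\dots,p_m$, with non-empty antecedent $\Gamma$ and goal $B$. Suppose that $\Delta$ and $Y$ have the corresponding encoded types under some typing function. Then $\Delta\vdash Y$ iff this sequent is a code of a derivable variant of the given one.*

*(ii) Suppose that one member of a sequence has type $\eta\to t$, with $\eta$ a positive encoded type, and all the others have negative encoded types. The sequence derives $S$ iff it is $\Delta\,(Y\backslash S)$ or $(S/Y)\,\Delta$, where the displayed category is that member and $\Delta\vdash Y$.*

**Proof 8** We begin with two observations.

*(a) Only the atoms $e$ and $t$ can occur.* Classify the compound subtypes occurring in (i) or (ii) by their head and last argument. By Definition 6, these two data determine the polarity:

| | last argument basic | last argument compound |
|---|---|---|
| head $t$ | positive | negative |
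| head $e$ | negative | positive |

So no compound type occurs with both polarities. By the count invariant, every atom of a derivable sequent occurs with both polarities. Hence no atom of such a sequent has a compound type.

*(b) The arguments $U_i$ need atoms $e$.* Let a sequence of atoms $e$ and categories with head $t$ derive a variant of $U_i$. The pushed category is the only compound one with head $e$, so it is principal. Starting from its own end, it cuts the sequence into $k_i$ segments deriving $e$, followed by $l_i$ segments deriving $t$. Each of the first $k_i$ segments is an atom $e$. Consequently, when such a sequence derives $t$, a category of negative encoded type can be principal only if the sequence contains at least $2m+2$ atoms $e$.

We prove (i) by induction on the number of slashes in $\Gamma$ and $B$. If $B$ is compound, push the first argument of $Y$, and use the induction hypothesis and Lemma 1(i).

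Let $B=p_j$. Pushing all the arguments of $Y$ gives
$$\Phi\,\Delta\,\Psi\vdash t,\qquad \Phi\in t^*e^*,\quad\Psi\in e^*t^*,$$
where $\Phi\Psi$ contains $2k_j$ atoms $e$ and $2l_j$ atoms $t$. All members of $\Delta$ are compound with head $t$. The principal category $X$ is one of them, and its last two arguments are variants of some $U_i$.

By (b), these two arguments use $2k_i$ atoms $e$ as separate segments, so $i\le j$. Only $2(j-i)<2m$ atoms $e$ remain. By (b) again, no member of $\Delta$ is principal in any of the $2l_i$ segments deriving $t$. Each of these is thus an atom $t$. Hence $l_i\le l_j$, and $i=j$.

The segments of the last two arguments are therefore each $F_j$ or $F_j^R$, and together they exhaust $\Phi$ and $\Psi$. Since $\Delta$ is non-empty, each segment lies inside $\Phi$ or inside $\Psi$. Neither $\Phi$ nor $\Psi$ can contain both, because each has at most one place where $e$ meets $t$. So $\Phi=F_j^R$ and $\Psi=F_j$, which means that $Y$ is a positive code of $p_j$.

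In (b), the atoms $e$ lie next to the pushed category. The argument derived from $\Psi$ is thus exactly $U_j$, and the one derived from $\Phi$ is exactly $U_j^R$. Hence $X$ ends in a negative code of $p_j$. Its other arguments divide the rest of $\Delta$ into non-empty segments. The induction hypothesis applies to each resulting sequent. Lemma 1(ii) assembles the decoded sequents into a derivable variant of the given sequent, of which ours is a code.

For (ii), observation (a) applies. Every member has head $t$, so there is no atom $e$ among them. By (b), the principal category is the one of type $\eta\to t$. It has one argument, and the claim follows. ∎

#### 3.2.4 Assembling the Steps

**Proof 9 (proof of Theorem 2)** Let $\mathcal W_\pi(x)$ be the set of negative codes of $W_\pi^x$, and $\mathcal H_\pi(x)$ the set of positive codes of $H_\pi^x$. Let $\omega_\pi$ and $\eta_\pi$ be their shapes. The set of atoms to encode depends only on $K$, which gives the length bound. The whole construction is effective.

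Different instances of $\pi$ give different variants, since they differ at a switch. The outermost slash is $/$ in $\mathcal H_\pi(x)$ and $\backslash$ in its mirror image. This proves (i). Item (ii) follows from Lemmas 6(i) and 7(i).

Every code of $p_j$, of either polarity, has count $t-2k_je-2l_jt$. By Lemma 6(ii), all the types $\omega_{\pi'}$ and $\eta_\pi$ therefore have count $0$, and $\eta_\pi\to t$ has count $t$. A typing function preserves equality of counts. So a sequence as in (iii) that derives $S$ has exactly one member of type $\eta_\pi\to t$. Lemma 7(ii) concludes the proof. ∎

### 3.3 Consequences for Learning

Taking $\mathcal F=\{L,L^R\}$ in Theorem 1 shows that types can do nearly all the work of the learner.

**Corollary 1** *Every context-free $L\subseteq\Sigma^+$ using all the words of $\Sigma$ has a typed lexicon over $\{e,t\}$ whose reduced solutions generate exactly $L\#$, $\#L$, $L^R\#$ and $\#L^R$.*

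Write $\alpha_1\dots\alpha_n\Vdash\beta$ if some derivable Lambek sequent has these shapes. This is solvability in the $\sigma$-sequent calculus of (6) when all direction variables are distinct. With unrestricted Cut, the non-directional calculus admits every permutation of the antecedent (20). Without Cut, it loses only the distinction between a string and its mirror image.

**Corollary 2** *(i) Grammars based on $\Vdash$, with finitely many types per word and a goal type, generate exactly the context-free languages $L\subseteq\Sigma^+$ with $L=L^R$. One type per word over $\{e,t\}$ suffices.*

*(ii) Deciding whether one sequence of typed words over $\{e,t\}$ is a Typed Example of some LG is NP-complete, even if no word is repeated.*

**Proof 10** (i) Replace each type by all the categories with that shape. The language becomes a finite union of Lambek languages, one per goal, and this union equals its mirror image. Conversely, take $K=\kappa(L)$, with $\kappa$ as in Proof 2. By Theorem 2(ii), the word types $\omega_{\kappa(w)}$ and the goal $\eta_\varepsilon$ generate $L\cup L^R$.

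(ii) For membership in NP, guess the categories and a cut-free proof. Derivability for $\vdash^*$ is NP-complete (19). Given $\Gamma$ and $B$, form the sequence of negative encoded types of $\Gamma^-\rho$. Append $\eta\to t$, where $\eta$ is the positive encoded type of $B^+$, and attach the types to distinct words. This takes polynomial time. By Lemmas 4 and 7, the result is a Typed Example of some LG iff $\Gamma\vdash^*B$. ∎

At the other extreme, types may be useless. The learnability proof of (6) extracts from them a bound on the size of the target. The next result shows that they need not contain anything more.

**Corollary 3** *There are a type $\eta$, types $\beta_n$ of length $O(n)$, all over $\{e,t\}$, and a polynomial $f$ with the following property. If $L\subseteq\Sigma^+$ has a context-free grammar of size $g$ and $n\geq f(g)$, then $L\#$ is generated by a rigid LG in which $\#$ has type $\eta\to t$ and every word of $\Sigma$ has the same type $\beta_n$.*

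**Proof 11** We use a form of Greibach's hardest language (11). Take eight symbols: two brackets, a separator, a blank, push instructions $0,1$, and pop instructions $\bar0,\bar1$. A *block* is a bracketed list of instruction strings. Let $M$ contain the strings which, once blanks are deleted, are non-empty sequences of blocks with the following property: one can select an instruction string from each block so that the selected instructions take a stack from $0$ to empty. A pushdown automaton recognizes $M$. Let $K$ be $M$ written with three bits per symbol. Put $\beta_n=\omega_{?^{3n}}$ and $\eta=\eta_\varepsilon$.

Put the grammar of $L$ into Greibach normal form, with polynomial increase in size (2). Let its nonterminals be $A_0,A_1,\dots$, with $A_0$ initial, and represent $A_j$ on the stack by $01^j$. A rule $A_j\to wA_{j_1}\dots A_{j_k}$ gives the instruction string
$$\bar1^{\,j}\,\bar0\ 01^{j_k}\dots01^{j_1}.$$
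Let $\varphi(w)$ be the binary form of the block listing all rules for $w$, padded with blanks to $n$ symbols. Successful selections correspond to leftmost derivations, so $L=\varphi^{-1}(K)$. Give $w$ a category in $\mathcal W_{?^{3n}}(\varphi(w))$, and give $\#$ the category $H\backslash S$ with $H\in\mathcal H_\varepsilon(\varepsilon)$. By Theorem 2, this grammar generates $L\#$. ∎

The Typed Examples of this grammar can be computed from the plain strings of $L$ and the number $n$. So learning LGs from Typed Examples is at least as hard as learning arbitrary context-free languages from strings and a size bound.

Bounding the types does not remove the difficulty when the vocabulary is unbounded. By *prediction* we mean distribution-free PAC learning from labelled examples, with arbitrary polynomial-time hypotheses. The running time may depend polynomially on the size of the target.

**Corollary 4** *For each statement below there are fixed types $\beta,\eta$ over $\{e,t\}$ such that it holds for rigid LGs in which $\#$ has type $\eta\to t$ and all other words have type $\beta$.*

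*(i) Deciding whether some such grammar generates one given sentence is NP-complete.*

*(ii) A polynomial-time predictor for these grammars gives one for Boolean formulas. By (13), it therefore gives probabilistic polynomial-time algorithms for inverting RSA and factoring Blum integers.*

**Proof 12** (i) Membership in NP is as before. Take $K=\{100,010,001\}^+$, $\beta=\omega_?$ and $\eta=\eta_\varepsilon$. We reduce from one-in-three satisfiability without negations, which is NP-complete (9). Use the variables as words, list the triples one after another, and append $\#$. Since $K=K^R$, Theorem 2 shows that a compatible grammar exists iff each word can be given one bit so that the resulting string lies in $K$. This is the satisfiability condition.

(ii) Name the permutations of five elements by a surjection from $\{0,1\}^7$. Let $K$ be the regular set of sequences of names whose product is not the identity. Put $\beta=\omega_{?^7}$ and $\eta=\eta_\varepsilon$.

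Let $\psi(z_0,\dots,z_{k-1})$ be a formula of size at most $g$. Barrington's theorem (1), after balancing $\psi$ and padding with identity instructions, gives permutations $\sigma(i,j)$ for $0\le i<n$ and $j\in\{0,1\}$ such that
$$\psi(z)=1\quad\text{iff}\quad \prod_{i<n}\sigma(i,z_{i\bmod k})\neq\mathrm{id}.$$
Here $n$ is a fixed polynomial in $k$ and $g$. Take the pairs $(i,j)$ as words. Give $(i,j)$ a category in $\mathcal W_{?^7}(x)$, where $x$ names $\sigma(i,j)$, and treat $\#$ as in Proof 11. Map $z$ to the sentence listing the words $(i,z_{i\bmod k})$ in order, followed by $\#$. This map is independent of $\psi$. By Theorem 2, the sentence is generated iff $\psi(z)=1$. The grammar has size $O(n)$, so composing the predictor with this map predicts $\psi$. ∎

Finally, (6) leaves open whether inclusion of Typed Languages is decidable. Such a test would select a minimal grammar among the outputs of the algorithm. For a learner acting on finite samples, call a finite subset of a Typed Language *characteristic* if the learner is correct on every finite sample of that language containing it.

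**Corollary 5** *(i) Inclusion and equality of Typed Languages are undecidable, even for two reduced solutions of one lexicon over $\{e,t\}$ that share a sentence using every word and differ only in four slashes of the category of $\#$.*

*(ii) No learner, computable or not, has characteristic samples for all rigid LGs over $\{e,t\}$ whose sentence lengths are bounded by a computable function of the grammar size.*

**Proof 13** (i) It is undecidable whether a context-free $L\subseteq\Sigma^+$ equals $\Sigma^+$. We may assume that $L$ contains a fixed string using every word, since this can be tested. Take $K=\kappa(\Sigma^+)0\cup\kappa(L)1$ and the goal pattern $?$. Give each $w$ a category in $\mathcal W_{\kappa(w)}(\kappa(w))$. Choose codes $H_0$ of $H_?^0$ and $H_1$ of $H_?^1$ that treat corresponding atom occurrences identically. They differ in the four slashes of one switch. Assigning $H_0\backslash S$ or $H_1\backslash S$ to $\#$ gives the languages $\Sigma^+\#$ and $L\#$. Both equality and inclusion of the first in the second amount to $L=\Sigma^+$.

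(ii) We follow an argument of de la Higuera (4). Suppose that such a bound exists, and that two Typed Languages agree up to the larger of their two bounds. The union of their characteristic samples is then a sample of both. The learner's answer on it is correct for both, so the languages are equal. Equality could thus be decided by finitely many membership tests, contradicting (i). ∎

## 4 Conclusion

Semantic types reduce the choice of a Lambek language to a finite, mirror-closed family of context-free languages, and every such family occurs. Finiteness is what makes identification in the limit possible in (6). Theorem 1 shows that, apart from mirror symmetry, there is no further general relation between the candidate languages for a learner to exploit.

The types constructed here have much higher order than those used in linguistic descriptions. Corollary 4 shows that some fixed bound on the types already allows intractable problems. It remains open which spectra occur for the low-order types of Montague grammar, and whether these admit efficient learning.
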